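\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fR}{\mathfrak{R}}

\title{The Price of an Unknown Design Covariance in Quantized\\ Low-Rank Heavy-Tailed Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a $d\times d$ least squares coefficient matrix of rank $r$ when each of $n$ observations is compressed to $2b\le 2d$ bits, and the quantizers are chosen adaptively in $K$ rounds. Covariates and responses have bounded moments of some order $q>4$, and the design covariance is unknown. Put $\omega=d^3/(nb^2)$ and $p=\max\{r,b\}$. For fixed $K$ and bounded condition number, we give a polynomial-time protocol whose squared Frobenius risk is of order $r\min\{1,\omega^K+\omega(p/d)^{1-1/K}\}$. For $d\ge3(K+1)$ we prove a matching lower bound over all quantizers. It holds for every $n$ if $K=1$ or $rp\log^2d\le d$, and otherwise outside an explicit window of sample sizes. The term $\omega^K$ is the price of the unknown covariance. Because of it, no fixed number of rounds lowers the order of the sample size at which the relative error starts to fall. We also show that for fixed $r,b$, large $d$ and $n=d^\alpha$ with $2<\alpha<3$, order $\sqrt\kappa\log(1/\delta)$ rounds are necessary and sufficient for relative risk $\delta\ll\kappa^{-3}$, where $\kappa$ is the condition number. The lower bounds due to the unknown covariance use noise that is uncorrelated with the covariates but not conditionally centered.
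\end{abstract}

\section{Introduction}

Quantization lowers the cost of moving data, and much recent work asks how much statistical accuracy it preserves. For the low-rank multi-task model $Y=\Theta_\star^\top X+\epsilon$, Chen, Wang and Ng (2023)~\cite{CWN} showed that dithered uniform quantization of sub-Gaussian data keeps the usual rate. Li and Wang (2023)~\cite{LW}, our starting point, combined it with the shrinkage method of Fan et al.\ (2021)~\cite{FWZ} and obtained a squared error of order $rd\log d/n$ under four moments. Their estimator is built from quantized estimates of $\Sigma_{XX}=\E XX^\top$ and $\Sigma_{XY}=\E XY^\top$, so the design covariance need not be known. Related results are in Chen, Ng and Wang (2023)~\cite{CNW} and Hill and Slawski (2026)~\cite{HS}. These schemes send every coordinate of every observation through a quantizer that is fixed in advance. They do not tell us what is possible with a given number of bits, or what is gained by redesigning the quantizers as data arrive.

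Such questions belong to estimation under communication constraints; see Duchi et al.\ (2014)~\cite{DJWZ} and Barnes et al.\ (2020)~\cite{BHO}. Feedback is known to help for sparse means (Acharya et al.\ (2022)~\cite{ACST}) and for learning classifiers (Dagan and Feldman (2020)~\cite{DF}). Simchowitz et al.\ (2018)~\cite{SER} and Kacham and Woodruff (2023)~\cite{KW} bounded the adaptivity needed to find a low-rank spike from linear queries. In distributed optimization, Arjevani and Shamir (2015)~\cite{AS} showed that order $\sqrt\kappa\log(1/\delta)$ rounds are needed for quadratic objectives, under a structural assumption on the algorithm. Woodworth and Srebro (2016)~\cite{WS} proved bounds of this type in oracle models. We know of no result giving the minimax risk of regression as a function of both bits and rounds when the design covariance is unknown.

This paper gives such a result. Suppose that covariates and responses have $q>4$ moments, the response has scale $\sigma$, and each observation is encoded in $2b$ bits. Define
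\begin{equation}\label{eq:omega}
p=r\vee b,\qquad \omega=\frac{d^3}{nb^2},\qquad \omega_k=\omega\Big(\frac pd\Big)^{1-1/k}.
\end{equation}
For a fixed number $K$ of rounds, bounded condition number and $d\ge 3(K+1)$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax squared Frobenius risk satisfies
\begin{equation}\label{eq:rate}
\fR_K\asymp\sigma^2r\min\{1,\ \omega^K+\omega_K\}.
\end{equation}
This holds for all $n$ if $K=1$ or $rp\log^2d\le d$. In general it holds outside the window described in Remark~\ref{rem:match}. The term $\omega_K$ is the cost of locating the low-rank signal. The term $\omega^K$ disappears if the covariance is known.

For example, let $r=b=\sigma=1$. With known covariance the risk is at most of order $d^{2+1/K}/n$. With unknown covariance it stays of constant order until $n\asymp d^3$, whatever the fixed value of $K$. It then falls like $(d^3/n)^K$, and joins the curve $d^{2+1/K}/n$ at $n\asymp d^{3+1/K}$. Theorem~\ref{thm:kappa} treats the range $d^2\ll n\ll d^3$ when $K$ and the condition number $\kappa$ may be large. There the risk can decay at the rate $\exp(-cK/\sqrt\kappa)$ of accelerated gradient methods, up to polynomial factors and a sampling error, and no quantizers improve on the order of this exponent.

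Throughout, $\Theta_\star$ is the minimizer of the expected squared loss, so that $\E X\epsilon^\top=0$. The upper bounds and the lower bound for $\omega_K$ also hold under the stronger condition $\E[\epsilon|X]=0$ of~\cite{LW}. The lower bounds for $\omega^K$ and for the number of rounds are proved only for the larger class.

The main new argument is Lemma~\ref{lem:chain}. It places independent random rotations along the tridiagonal chain of Nesterov (2004)~\cite{Nes}, and divides the odd and even links between two types of observation, as~\cite{AS} divides them between two machines. It then runs a pointer-chasing induction in the style of Nisan and Wigderson (1993)~\cite{NW}, with unit vectors as pointers and with Wasserstein distance as the measure of ignorance. The lower bound for $\omega_K$ builds on the idea from~\cite{SER,KW} that information about a spike grows at most geometrically. The protocol combines the noisy power method of Hardt and Price (2014)~\cite{HP}, a core sketch as in Tropp et al.\ (2019)~\cite{TYUC}, and fresh preconditioners as in Pilanci and Wainwright (2016)~\cite{PW}.

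Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:disc} discusses what remains open.

\subsection{Notation}\label{sec:not}
We write $|x|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and spectral norms, $A^+$ for the pseudoinverse, and $\|\xi\|_q=(\E|\xi|^q)^{1/q}$. The quadratic Wasserstein distance is $W_2$. A random linear map $\widehat A$ is an \emph{estimate of $A$ on a subspace $\cL$ with weak variance $v$} if $\E\widehat Ax=Ax$ and $\operatorname{Var}(u^\top\widehat Ax)\le v|u|^2|x|^2$ for all $x\in\cL$ and all $u$. In that case
\begin{equation}\label{eq:weak}
\E\|B(\widehat A-A)W\|_F^2\le v\|B\|_F^2\|W\|_F^2
\end{equation}
for all fixed $B,W$ with $\ran(W)\subset\cL$. Averaging $t$ independent copies divides $v$ by $t$. Unless stated otherwise, the positive constants $c,C$ depend only on the moment parameters $q,M$ below, and may change from line to line.

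\section{Main results}\label{sec:main}

\subsection{Quantized multi-task learning with a fixed number of rounds}

Fix $q>4$, $M\ge\sqrt q$, $\kappa\ge2$, $\sigma>0$ and integers $1\le r,b\le d$. Let $\mathcal P$ be the set of laws of $(X,Y)\in\R^d\times\R^d$ such that
\[
\kappa^{-1}I\preceq\Sigma_{XX}\preceq I,\qquad \sup_{|u|=1}\|u^\top X\|_q\le M,\qquad \sup_{|u|=1}\|u^\top Y\|_q\le\sigma,
\]
and such that $\Theta_\star=\Sigma_{XX}^{-1}\Sigma_{XY}$ has rank at most $r$. We abbreviate $\Sigma=\Sigma_{XX}$ and $\Gamma=\Sigma_{XY}$. Since $\Theta_\star^\top\Sigma\Theta_\star\preceq\E YY^\top$, we have $\|\Theta_\star\|_F^2\le\kappa r\sigma^2$ and $\|\Gamma\|_F^2\le r\sigma^2$.

A \emph{$K$-round protocol} divides $n$ i.i.d.\ observations into $K$ batches in advance. Let $\cH_0$ be public randomness, and let $\cH_k$ consist of $\cH_0$ and the messages from the first $k$ batches. An observation in batch $k$ sends a message in $\{0,1\}^{2b}$, which is an arbitrary, possibly randomized, function of $(X_i,Y_i)$ and $\cH_{k-1}$. The estimator $\widehat\Theta$ is a function of $\cH_K$. Thus $K=1$ means no feedback, and $b=d$ is a budget of one bit per entry. Define
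\[
\fR_K=\inf_{\text{protocols}}\ \sup_{\mathcal P}\ \E\|\widehat\Theta-\Theta_\star\|_F^2 .
\]
Let $\fR_K^\circ$ be the same quantity over the subclass with $\Sigma=I$. In the upper bounds we rescale so that $\sigma=1$.

The protocol is built from the following step, which we call a \emph{probe} of $\cL$. Its scalar decoder uses the special-regressor identity of Lewbel (2000)~\cite{Lew}.

\begin{lemma}\label{lem:probe}
Let $\xi,\xi'\in\R^D$ be possibly dependent random vectors with $\|u^\top\xi\|_q\vee\|u^\top\xi'\|_q\le M|u|$ for all $u$. Let $\cL$ be a subspace of dimension $\ell$. From $b$ bits computed from $\xi$ and $b$ bits computed from $\xi'$, one obtains an estimate of $\E\xi\xi'^\top$ on $\cL$ with weak variance $C(1+D/b)(1+\ell/b)$.
\end{lemma}
\begin{proof}
Let $T$ be a public dither with density $f(t)=c(1+|t|)^{1-q/2}$, which is integrable because $q>4$. For a scalar $y$, send $1\{y>T\}$ and decode $\hat y=(1\{y>T\}-1\{0>T\})/f(T)$. Then $\E\hat y=y$ and $\E\hat y^2\le C(1+|y|)^{q/2}$.

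For $\xi$, draw public uniform indices $i_1,\dots,i_b$, quantize these coordinates with independent dithers, and put $\hat\xi=(D/b)\sum_j\hat\xi_{i_j}e_{i_j}$. Then $\E[\hat\xi|\xi]=\xi$ and
\[
\E[(u^\top\hat\xi)^2|\xi]\le(u^\top\xi)^2+\frac{CD}b\sum_iu_i^2(1+|\xi_i|)^{q/2}.
\]
The right side has $L_2$ norm at most $C(1+D/b)|u|^2$. Quantize the projection of $\xi'$ onto $\cL$ in the same way, using an orthonormal basis of $\cL$ and independent randomness. The product $\hat\xi\hat\xi'^\top$ is unbiased on $\cL$, and the Cauchy--Schwarz inequality gives the variance bound.
\end{proof}

The next two lemmas let us work with second moments alone.

\begin{lemma}\label{lem:halve}
Let $B\in\R^{m\times m}$ have rank at most $s$. From $t\ge m$ i.i.d.\ estimates of $B$ with weak variance $v$, one can compute $\widehat B$ with $\E\|\widehat B-B\|_F^2\le480\,smv/t$.
\end{lemma}
\begin{proof}
We use induction on $m$. If $m\le8s$, take the average. Otherwise, let $B+N$ be the average of $t_1=\lfloor t/4\rfloor\ge t/8$ of the estimates. Let $U,V$ hold its top $m_1=\lfloor m/2\rfloor$ left and right singular vectors. By Weyl's inequality, its next singular value has square at most $\|N\|_F^2/(m_1+1-s)\le4\|N\|_F^2/m$. If $W$ is an orthonormal basis of the row space of $B$, then
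\[
\E\|(I-UU^\top)B\|_F^2\le\frac{8s}m\E\|N\|_F^2+2\E\|NW\|_F^2\le\frac{80\,smv}t.
\]
The same bound holds for $B(I-VV^\top)$. The remaining estimates, of which there are at least $3t/4$, give estimates of $U^\top BV$ with weak variance $v$. Apply the induction hypothesis to them to obtain $\widehat B_1$, and put $\widehat B=U\widehat B_1V^\top$. By orthogonality, its risk is at most $(160+320)smv/t$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $P=WW^\top$ be an orthogonal projection of rank $s$ in $\R^\ell$, where $W^\top W=I_s$. Let $\Omega$ be an $\ell\times m$ standard Gaussian matrix with $m\ge2s+4$, and put $\Pi=\Omega(W^\top\Omega)^+W^\top$. Then $P\Pi=P$, and for every fixed $B$,
\[
\E\|B(\Pi-P)\|_F^2\le\|B(I-P)\|_F^2,\qquad \E\|I-\Pi\|_F^2\le2\ell,\qquad \E\|\Pi\|_\op^2\le C(1+\ell/m).
\]
\end{lemma}
\begin{proof}
We have $\Pi-P=(I-P)\Omega(W^\top\Omega)^+W^\top$, and $(I-P)\Omega$ is independent of $W^\top\Omega$. The first and third bounds now follow from Lemma~\ref{lem:cited}(a). The second follows from the first, since $\|I-\Pi\|_F^2=\|I-P\|_F^2+\|\Pi-P\|_F^2$.
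\end{proof}

We can now estimate the cross moment, with no assumption on the gaps between its singular values.

\begin{lemma}\label{lem:gamma}
For every $k\ge1$ there is a $k$-round protocol whose output $\widehat\Gamma$ has rank at most $4p+4$ and satisfies $\E\|\widehat\Gamma-\Gamma\|_F^2\le Ckr\omega_k$.
\end{lemma}
\begin{proof}
Since $\omega_k\ge\omega p/d\ge d/n$, the output $0$ suffices unless $n\ge Ckd$, which we assume. Put $m=4p+4$ and
\[
A=\begin{pmatrix}0&\Gamma\\ \Gamma^\top&0\end{pmatrix}.
\]
This matrix has rank at most $2r$. Apply Lemma~\ref{lem:probe} to the pair $(X,0),(0,Y)$ in both orders. Two observations then give a probe of $A$ on any subspace of dimension $O(p)$, with weak variance $Cdp/b^2$.

\emph{Finding the range.} This part uses half of the observations. Let $\Omega_0,\Omega_1,\dots$ be independent $2d\times m$ standard Gaussian matrices, and let $\cL_1=\ran(\Omega_0)$. In round $j$, let $\widehat A_j$ be the average of order $n/k$ probes of $\cL_j$. Its weak variance is at most $\nu/(2d)$, where $\nu=Ck\omega p/d$. Put $\widetilde\cL_j=\widehat A_j\cL_j+\ran(\Omega_j)$, and let $\cL_{j+1}$ be the span of $m$ independent standard Gaussian vectors in $\widetilde\cL_j$. Finally, let $Q$ be an orthonormal basis of $\widehat A_k\cL_k$.

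Fix a unit eigenvector $u$ of $A$ with eigenvalue $\lambda\ne0$. We construct $x_j\in\cL_j$ with $Ax_j=\lambda u$. Let $\Pi_j$ be the map of Lemma~\ref{lem:proj} for $\Omega_j$ and the projection onto $\ran(A)$, so that $A\Pi_j=A$. Start with $x_1=\Pi_0u$. Given $x_j$, put $h_j=(\widehat A_j-A)x_j/\lambda$. Then $u+h_j\in\widehat A_j\cL_j$. Hence $\tilde x=u+(I-\Pi_j)h_j$ lies in $\widetilde\cL_j$ and satisfies $A\tilde x=\lambda u$.

Apply Lemma~\ref{lem:proj} inside $\widetilde\cL_j$, which has dimension at most $2m$, to the projection onto the orthogonal complement of $\widetilde\cL_j\cap\ker A$. It maps $\tilde x$ to a vector $x_{j+1}\in\cL_{j+1}$ with $Ax_{j+1}=\lambda u$ and $\E|x_{j+1}|^2\le C\E|\tilde x|^2$. By \eqref{eq:weak}, the numbers $a_j=\E|x_j|^2$ satisfy
\[
a_1\le C_1d/p,\qquad a_{j+1}\le C_1(1+\nu a_j/\lambda^2).
\]
Let $\chi=(d/p)^{1/k}$. If $\lambda^2\ge2C_1\nu\chi$, the recursion gives $a_k\le3C_1\chi$, and so
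\[
\lambda^2\E|(I-QQ^\top)u|^2\le\lambda^2\E|h_k|^2\le\nu a_k\le3C_1\nu\chi.
\]
For smaller $\lambda^2$ the final bound is trivial. Summing over the eigenvectors,
\begin{equation}\label{eq:range}
\E\|(I-QQ^\top)A\|_F^2\le Cr\nu\chi=Ckr\omega_k.
\end{equation}

\emph{Estimating the core.} In round 1, the other half of the observations supply probes $\widehat A^{(i)}$ of the range of an independent $2d\times(2m+4)$ Gaussian matrix. Let $\Pi$ be the map of Lemma~\ref{lem:proj} for this matrix and $P=QQ^\top$. Put $B=Q^\top A\Pi Q$, which has rank at most $2r$. Then $\E\|B-Q^\top AQ\|_F^2$ is at most the left side of \eqref{eq:range}.

Given $Q$ and $\Pi$, the matrices $Q^\top\widehat A^{(i)}\Pi Q$ are i.i.d.\ estimates of $B$ with weak variance $C\|\Pi\|_\op^2dp/b^2$. Since $\E\|\Pi\|_\op^2\le Cd/p$, Lemma~\ref{lem:halve} gives $\widehat B$ with $\E\|\widehat B-B\|_F^2\le Cr\omega p/d$. Also $\|A-PAP\|_F^2\le2\|(I-P)A\|_F^2$. We take $\widehat\Gamma$ to be the upper right block of $Q\widehat BQ^\top$.
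\end{proof}

To estimate $\Theta_\star$, we solve $\Sigma\Theta=\Gamma$ while $\Gamma$ is still being learned. Divide the observations into $3K$ groups of nearly equal size. For each $k\le K$, use three of the groups as follows.
\begin{enumerate}
\item The first runs the $k$-round protocol of Lemma~\ref{lem:gamma}, and delivers $\widehat\Gamma_k$ at the end of round $k$.
\item The second probes $\Sigma$ on all of $\R^d$. Let $S_k$ be the symmetrized average, let $P_k$ be its spectral projection for $[-1/(2\kappa),1/(2\kappa)]$, and put $J_k=S_k^+(I-P_k)$.
\item The third probes $\Sigma$ on $\ran(\widehat\Theta_{k-1})$ in round $k$. Let $R_k$ be the average.
\end{enumerate}
Starting from $\widehat\Theta_0=0$, define
\begin{equation}\label{eq:iter}
\widehat\Theta_k=\widehat\Theta_{k-1}+J_k\big(\widehat\Gamma_k-R_k\widehat\Theta_{k-1}\big).
\end{equation}

\begin{theorem}\label{thm:upper}
For all $n$, with $C$ depending only on $q,M,\kappa,K$,
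\[
\fR_K\le C\sigma^2r\min\{1,\omega^K+\omega_K\},\qquad \fR_K^\circ\le C\sigma^2r\omega_K .
\]
Both bounds are attained by protocols that use polynomially many arithmetic operations.
\end{theorem}

\begin{remark}
These protocols encode $X$ and $Y$ separately, as in~\cite{LW}. With one bit per entry and no feedback, the bound is $C\sigma^2rd/n$. With $K$ rounds, the error in estimating $\Sigma$ enters only through its $K$-th power.
\end{remark}

\begin{proof}
The second bound is Lemma~\ref{lem:gamma}. For the first, the output $0$ suffices unless $\omega$ is smaller than a suitable constant, and then $n\ge d/\omega$ is large enough to form the groups.

By Lemma~\ref{lem:probe}, $\E|(S_k-\Sigma)x|^2\le C\omega|x|^2$ for every fixed $x$. We have $\|J_k\|_\op\le2\kappa$ and
\[
I-J_k\Sigma=P_k+J_k(S_k-\Sigma),\qquad P_k=\sum_{j\ge0}P_kS_k^j(\Sigma-S_k)\Sigma^{-j-1}.
\]
The series telescopes, and it converges because $\|P_kS_k^j\|_\op\le(2\kappa)^{-j}$ and $\|\Sigma^{-1}\|_\op\le\kappa$. Minkowski's inequality then gives $\E|(I-J_k\Sigma)x|^2\le C\omega|x|^2$.

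By \eqref{eq:iter}, the row space of $\widehat\Theta_k$ lies in the sum of those of $\widehat\Theta_{k-1}$ and $\widehat\Gamma_k$. So every iterate has rank at most $K(4p+4)$, and $R_k$ has weak variance $Cdp/(nb^2)$. Now
\[
\widehat\Theta_k-\Theta_\star=(I-J_k\Sigma)(\widehat\Theta_{k-1}-\Theta_\star)+J_k(\widehat\Gamma_k-\Gamma)-J_k(R_k-\Sigma)\widehat\Theta_{k-1},
\]
and $J_k$ is independent of $\widehat\Theta_{k-1}$. Hence $\Delta_k=\E\|\widehat\Theta_k-\Theta_\star\|_F^2$ satisfies
\[
\Delta_k\le C\omega\Delta_{k-1}+Cr\omega_k+C\omega\frac pd(r+\Delta_{k-1})\le C\omega\Delta_{k-1}+Cr\omega_k.
\]
Since $\Delta_0\le\kappa r$ and $\omega_1=\omega$, we get $\Delta_K\le Cr\sum_{k=1}^K\omega^{K-k}\omega_k$. The logarithm of $\omega^{K-k}\omega_k$ is convex in $k$. Each term is therefore at most the larger of the first and the last, which are $\omega^K$ and $\omega_K$.
\end{proof}

\subsection{Minimax lower bounds}

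We first bound the Fisher information in one message. Part (a) is of the type proved in~\cite{BHO}.

\begin{lemma}\label{lem:info}
Let $g$ be a standard Gaussian vector, and let $Z$ be a randomized function of $g$ with at most $4^b$ values.

(a) $\E\|\E[gg^\top-I|Z]\|_F^2\le Cb^2$.

(b) If $g=(X,Y)$ and $S=\E[XY^\top|Z]$, then $\|\E S^\top S\|_\op\vee\|\E SS^\top\|_\op\le Cb$.
\end{lemma}
\begin{proof}
Put $\pi_z=\mathrm P(Z=z)$. Since $\mathrm P(\pi_Z<4^{-b}e^{-t})\le e^{-t}$, we have $\E\log^2(2/\pi_Z)\le Cb^2$. For symmetric $A$ with $\|A\|_F\le1$, diagonalization gives
\begin{equation}\label{eq:mgf}
\E\exp\big(\langle A,gg^\top-I\rangle/4\big)\le2.
\end{equation}
By Jensen's inequality, $\|\E[gg^\top-I|Z=z]\|_F\le4\log(2/\pi_z)$. This proves (a).

For (b), let $y=v^\top Y$ with $|v|=1$. The same argument with the moment generating function of $X$ gives $|\E[X|y,Z=z]|^2\le2\log(1/\mathrm P(Z=z|y))$. The mean of the right side given $Z=z$ is at most $2\log(1/\pi_z)$, because a KL divergence is nonnegative. By Cauchy--Schwarz, $|Sv|^2\le2\E[y^2|Z]\log(1/\pi_Z)$. A second application gives $\E|Sv|^2\le Cb$. The bound for $SS^\top$ is symmetric.
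\end{proof}

The next lemma shows that inverting an unknown covariance is a sequential task.

\begin{lemma}\label{lem:chain}
There is a constant $c_0>0$ with the following property. If $d\ge3(K+1)$ and
\[
0<\eta\le\frac{\kappa-1}{2(\kappa+1)},\qquad \eta^2\le\frac{c_0\,\omega}{K^4\kappa^2},
\]
then
\[
\fR_K\ge\frac{c\,\sigma^2r}{K\kappa}\bigg(\frac{2\eta}{1+\sqrt{1-4\eta^2}}\bigg)^{2K}.
\]
\end{lemma}
\begin{proof}
\emph{Construction.} Put $m=\lfloor d/(K+1)\rfloor\ge3$ and $s=r\wedge m$. Then $m\ge d/(4K)$ and $s\ge r/(4K)$. Divide the first $(K+1)m$ coordinates of $X$ into blocks $X^0,\dots,X^K$ of size $m$. Draw $G_0,\dots,G_K$ independently from Haar measure on $SO(m)$.

Each observation has a type, even or odd, with probability $1/2$ each. Given its type, $(X,Y)$ is centered Gaussian. Its covariance is the identity, except for the following entries and their transposes:
\begin{itemize}
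\item $\E X^k(X^{k-1})^\top=2\eta G_k$ for each $k\in\{1,\dots,K\}$ whose parity equals the type;
\item for the even type, $\E X^0Y_j=G_0e_j/2$ for $j\le s$.
\end{itemize}
Within a type the linked pairs of blocks are disjoint. So both covariance matrices have eigenvalues in $[1/\kappa,2]$. The law of an even observation depends only on the even-indexed matrices, and the law of an odd one only on the odd-indexed matrices.

Let $T$ be the tridiagonal matrix indexed by $0,\dots,K$, with $1$ on the diagonal and $\eta$ beside it. Let $D=\operatorname{diag}(I,G_1,G_2G_1,\dots,G_K\cdots G_1)$. On the $K+1$ blocks, $\Sigma=D(T\otimes I_m)D^\top$, so its eigenvalues lie in $[1-2\eta,1+2\eta]$. After dividing $X$ by $\sqrt{1+2\eta}$ and multiplying $Y$ by $\sigma/\sqrt q$, the law belongs to $\mathcal P$. This multiplies $\Theta_\star$ by at least $\sigma/\sqrt q$, so we may work with the unscaled law.

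For $j\le s$, block $K$ of the $j$-th column of $\Theta_\star$ equals
\begin{equation}\label{eq:block}
\tfrac14(T^{-1})_{K0}\,G_K\cdots G_1G_0e_j .
\end{equation}
With $\lambda_\pm=(1\pm\sqrt{1-4\eta^2})/2$, we have $\det T=(\lambda_+^{K+2}-\lambda_-^{K+2})/(\lambda_+-\lambda_-)$ and $\lambda_+-\lambda_-\ge\kappa^{-1/2}$. Hence
\begin{equation}\label{eq:corner}
|(T^{-1})_{K0}|=\frac{\eta^K}{\det T}\ge\kappa^{-1/2}\Big(\frac\eta{\lambda_+}\Big)^K.
\end{equation}

\emph{Total information.} We add the types of all observations to $\cH_0$, which can only help the estimator. Consider one observation with covariance $S$, written as $S^{1/2}g$. The gradient in $S$ of the log-probability of its message $Z$ is $\frac12S^{-1/2}\E[gg^\top-I|Z]S^{-1/2}$. By Lemma~\ref{lem:info}(a), its score with respect to $(G_1,\dots,G_K)$ has mean square at most $C\eta^2\kappa^2b^2$. Given the matrices, the scores of successive messages are martingale differences, so their mean squares add.

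Apply the logarithmic Sobolev inequality of Lemma~\ref{lem:cited}(b) to the posterior of $(G_1,\dots,G_K)$ given $(\cH_K,G_0)$. It bounds the mutual information by
\begin{equation}\label{eq:total}
\mathcal I:=I(G_1,\dots,G_K;\cH_K\,|\,G_0)\le\frac{Cn\eta^2\kappa^2b^2}m .
\end{equation}

\emph{Following the chain.} Fix $j\le s$ and put $v_k=G_k\cdots G_0e_j$. Let $\cG_k$ be generated by $\cH_k$ and $G_0,\dots,G_{k-1}$. Let $\tau$ be the uniform law on the unit sphere of $\R^m$, and define
\[
w_k^2=\E\,W_2^2\big(\operatorname{law}(v_k|\cG_k),\tau\big).
\]
Then $w_0=0$. Let $\pi_k$ be the conditional law of $G_k$ given $\cG_k$, and let $h$ be Haar measure. By the chain rule for mutual information,
\begin{equation}\label{eq:sumKL}
\sum_{k=1}^K\E\KL(\pi_k\|h)\le\sum_{k=1}^KI(G_k;\cH_K|G_0,\dots,G_{k-1})=\mathcal I.
\end{equation}

The likelihood of the messages is the product of a function of the even matrices and a function of the odd matrices. The quantizers of round $k$ are determined by $\cH_{k-1}$. Therefore, given $\cG_{k-1}$, the even matrices together with the even messages of round $k$ are independent of the odd matrices together with the odd messages of round $k$. It follows that $\pi_k$ depends only on $\cG_{k-1}$ and on the messages of round $k$ with the parity of $k$. On the other hand, $v_{k-1}$ depends only on $\cG_{k-1}$ and $G_{k-1}$. So $\pi_k$ and $v_{k-1}$ are conditionally independent given $\cG_{k-1}$.

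For a law $\pi$ on $SO(m)$ and a unit vector $v$, let $\Phi_\pi(v)$ be the $W_2$ distance between $\tau$ and the law of $Gv$, where $G\sim\pi$. Since $G$ is an isometry, $\Phi_\pi$ is $1$-Lipschitz. If $(G,G')$ is an optimal coupling of $\pi$ and $h$, then
\[
\int\Phi_\pi(v)^2\,d\tau(v)\le\int\E|(G-G')v|^2\,d\tau(v)=\frac{W_2^2(\pi,h)}m\le\frac{C\KL(\pi\|h)}{m^2},
\]
by the transport inequality of Lemma~\ref{lem:cited}(b).

Now $w_k=\|\Phi_{\pi_k}(v_{k-1})\|_2$. Given $\cG_{k-1}$, couple $v_{k-1}$ optimally with a vector $v'\sim\tau$, independently of $\pi_k$. Then
\[
w_k\le w_{k-1}+\|\Phi_{\pi_k}(v')\|_2\le w_{k-1}+\frac{C\sqrt{\E\KL(\pi_k\|h)}}m .
\]
By \eqref{eq:total}, \eqref{eq:sumKL} and Cauchy--Schwarz,
\[
w_K^2\le\frac{CK\mathcal I}{m^2}\le\frac{CK^4\kappa^2\eta^2}\omega\le\frac14
\]
if $c_0$ is small enough. Since $\tau$ has mean zero, $\E|\E[v_K|\cG_K]|^2\le w_K^2$. Every estimator of the unit vector $v_K$ therefore has Bayes risk at least $3/4$. Summing over $j\le s$ and using \eqref{eq:block} and \eqref{eq:corner} completes the proof.
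\end{proof}

For the term $\omega_K$, we first treat Gaussian linear measurements. Quantizers will then be reduced to this case.

\begin{lemma}\label{lem:sense}
Let $d\ge6$, $s=\lceil r/16\rceil$ and $0<\mu^2\le\omega_K/d^2$. Let $\Theta=\mu UV^\top$, where $U,V$ are independent $d\times s$ standard Gaussian matrices. Suppose we observe $y_i=\langle A_i,\Theta\rangle+g_i$ for $i\le n$ in $K$ rounds, with i.i.d.\ standard Gaussian noise $g_i$. Each $A_i$ is a function of the earlier rounds and of fresh randomness. Assume that, conditionally on the earlier rounds,
\begin{equation}\label{eq:design}
\E\|A_i\|_F^2\le C_0b^2,\qquad \|\E A_i^\top A_i\|_\op\vee\|\E A_iA_i^\top\|_\op\le C_0b.
\end{equation}
Then every estimator satisfies $\mathrm P(\|\widehat\Theta-\Theta\|_F^2\ge c\mu^2rd^2)\ge1/24$, where $c$ depends only on $C_0$ and $K$.
\end{lemma}
\begin{proof}
Here constants depend on $C_0$ and $K$, and $\cH_k$ contains all auxiliary randomness and observations of the first $k$ rounds. With sums taken over these rounds, put
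\[
\cF_k=\mu^2\sum_i\operatorname{vec}(A_i^\top U)\operatorname{vec}(A_i^\top U)^\top,
\]
\[
F_k=pI_s+\mu^2\sum_iU^\top A_iA_i^\top U,\qquad F_k'=pI_s+\mu^2\sum_iV^\top A_i^\top A_iV .
\]
Given $(U,\cH_k)$, the matrix $V$ is Gaussian with some mean $\bar V_k$ and covariance $(I+\cF_k)^{-1}$. For $w\in\R^s$,
\begin{equation}\label{eq:partial}
\sum_{j\le d}\operatorname{vec}(e_jw^\top)^\top\cF_k\operatorname{vec}(e_jw^\top)\le w^\top F_kw .
\end{equation}

\emph{The posterior mean.} Given $U$, $\cH_{k-1}$ and the designs of round $k$, the increment $N=\bar V_k-\bar V_{k-1}$ is centered Gaussian. Its covariance is $(I+\cF_{k-1})^{-1}-(I+\cF_k)^{-1}$, which is dominated both by $I$ and by $\cF_k$. Take a unit vector $w$ and put $z=F_k^{-1/2}w$. By \eqref{eq:partial}, $|Nz|$ has conditional mean at most $1$. It is also an $s^{-1/2}$-Lipschitz function of a standard Gaussian vector, since $|z|^2\le1/p$.

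Gaussian concentration and a $1/2$-net with at most $5^s$ points now give $\E\|NF_k^{-1/2}\|_\op^2\le C$. Since $F_k$ increases with $k$, summing the increments gives
\begin{equation}\label{eq:postmean}
\E\|\bar V_kF_k^{-1/2}\|_\op^2\le C\qquad(k\le K).
\end{equation}

\emph{Growth in one round.} For $i$ in round $k$, let $H=\E[A_i^\top A_i|\cH_{k-1}]$. By \eqref{eq:design}, the sum of the $s$ largest eigenvalues of $H$ is at most $C_0\min\{b^2,sb\}\le Csb^2/p$. The posterior covariance of $V$ is dominated by $I$, so
\[
\E\big[\tr(F_{k-1}^{-1}V^\top HV)\,\big|\,U,\cH_{k-1}\big]\le\frac{Csb^2}p\|\bar V_{k-1}F_{k-1}^{-1/2}\|_\op^2+\tr H\,\tr F_{k-1}^{-1}.
\]
The last term is at most $C_0sb^2/p$. Put $\gamma=(d/p)^{1/K}$, and note that $\mu^2nb^2/p\le\gamma$. By \eqref{eq:postmean}, $\E\tr(F_{k-1}^{-1}(F_k'-F_{k-1}'))\le Cs\gamma$. The same bound holds with $F$ and $F'$ exchanged.

Let $\Xi_k=F_k+F_k'$. By Markov's inequality, with probability at least $3/4$ we have $\tr(\Xi_{k-1}^{-1}(\Xi_k-\Xi_{k-1}))\le Cs\gamma$ for all $k\le K$. Then for each $k$ there is a subspace of codimension at most $s/(2K)$ on which $w^\top\Xi_kw\le C\gamma\,w^\top\Xi_{k-1}w$. On the intersection of these subspaces, $w^\top F_Kw\le2p(C\gamma)^K|w|^2\le Cd|w|^2$. Hence $F_K$ has at least $s/2$ eigenvalues that are at most $Cd$.

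\emph{Conclusion.} By Lemma~\ref{lem:cited}(a), $\|U^+\|_\op^2\le C/d$ with probability at least $3/4$. This property and the eigenvalue property depend only on $(U,\cH_K)$, and both hold with probability at least $1/2$. Condition on such $(U,\cH_K)$.

For a unit vector $x$ we have $x^\top(I+\cF_K)^{-1}x\ge(1+x^\top\cF_Kx)^{-1}$. Apply this to $x=\operatorname{vec}(e_jw^\top)$, where $w$ runs over the eigenvectors with small eigenvalue. By \eqref{eq:partial} and convexity, $\tr(I+\cF_K)^{-1}\ge csd$.

Put $\zeta=\|U^+\widehat\Theta/\mu-V^\top\|_F^2$. It is the squared norm of a Gaussian vector, so $\E\zeta^2\le3(\E\zeta)^2$, and $\E\zeta\ge csd$. By the Paley--Zygmund inequality, $\zeta\ge csd/2$ with probability at least $1/12$. Finally, $\|\widehat\Theta-\Theta\|_F^2\ge c\mu^2d\,\zeta$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge3(K+1)$. For all $n$, with $c$ depending only on $q,M,\kappa,K$,
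\[
\text{(a)}\quad\fR_K\ge c\sigma^2r(1\wedge\omega)^K,\qquad\qquad
\text{(b)}\quad\fR_K\ge\fR_K^\circ\ge c\sigma^2\min\{r\omega_K,\ \log^{-2}(en)\}.
\]
Part (b) also holds over the laws with $\E[Y|X]=\Theta_\star^\top X$.
\end{theorem}

\begin{remark}\label{rem:match}
If $K=1$ or $\omega\ge(p/d)^{1/K}$, then $\omega_K\le\omega^K$, and part (a) matches Theorem~\ref{thm:upper}. Thus \eqref{eq:rate} holds except possibly in the window where
\[
K\ge2,\qquad n>n_0:=\frac{d^3}{b^2}\Big(\frac dp\Big)^{1/K},\qquad r\omega_K\log^2(en)>1 .
\]
We have $r\omega_K=(rp/d)(n_0/n)$ and $n_0\le d^4$. So if $rp\log^2d\le d$, then $r\omega_K\log^2(en)\le C$ for all $n>n_0$, and \eqref{eq:rate} holds for every $n$.
\end{remark}

\begin{proof}
(a) Apply Lemma~\ref{lem:chain} with $\eta^2=c(1\wedge\omega)$.

(b) We construct laws that are almost linear in $\Theta$, and then simulate the protocol with Gaussian measurements. Let $\|\Theta\|_F\le\delta$, where $\delta$ is small.

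\emph{The laws.} Draw $X\sim N(0,I)$ and put $u=\Theta^\top X$. If $|u|>1/4$, draw $Y\sim N(u,I)$. Otherwise, let $Y$ have density
\[
1+\frac{u^\top y\;1\{|u^\top y|\le1/2\}}{\E[g^21\{|u||g|\le1/2\}]}
\]
with respect to $N(0,I)$, where $g\sim N(0,1)$. The denominator is at least $1/2$. So this is a probability density bounded by $2$, and its mean is $u$. Thus $\E[Y|X]=\Theta^\top X$. If $\Theta$ has rank at most $r$, the law belongs to $\mathcal P$ after $Y$ is multiplied by $c\sigma$.

Let $P_0$ be the standard Gaussian law of $(X,Y)$. We compare the density of our law with $1+X^\top\Theta Y$. When $|u|\le\sqrt\delta$, Gaussian tail bounds show that their $L_1$ distance given $X$ is at most $Ce^{-c/\delta}$. In all cases it is at most $2+|u|$, and $\mathrm P(|u|>\sqrt\delta)\le Ce^{-c/\delta}$. So the $L_1(P_0)$ distance is at most $Ce^{-c/\delta}$.

Fix a quantizer. Under $P_0$, let $\pi$ be the law of its message $Z$, and put $S_z=\E[XY^\top|Z=z]$. Under our law, the distribution of $Z$ is within $Ce^{-c/\delta}$ in $\ell_1$ of
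\begin{equation}\label{eq:lin}
z\mapsto\pi_z(1+\langle\Theta,S_z\rangle).
\end{equation}

\emph{The simulation.} Fix a smooth, odd, $2\pi$-periodic function $\psi(t)=\sum_{j\ge1}a_j\sin(jt)$ with $\psi(t)=t$ on $[-1,1]$. Put $a=e^{1/2}\sum_j|a_j|$. Draw $z,z'$ independently from $\pi$, and draw an integer $J$ with $\mathrm P(J=j)$ proportional to $|a_j|$. Make the measurement
\[
y=\langle A,\Theta\rangle+g,\qquad A=aJ(S_z-S_{z'}).
\]
Output $z$ with probability $(1+\operatorname{sign}(a_J)\sin y)/2$, and output $z'$ otherwise. Since $\E J^2<\infty$, Lemma~\ref{lem:info} shows that $A$ satisfies \eqref{eq:design} with an absolute constant.

Write $t_{zz'}=\langle\Theta,S_z-S_{z'}\rangle$. As $\E\sin(x+g)=e^{-1/2}\sin x$ and $\psi$ is odd, the output has distribution
\[
z\mapsto\pi_z\Big(1+\sum_{z'}\pi_{z'}\,\psi(at_{zz'})/a\Big).
\]
If $\psi(at)/a$ is replaced by $t$, this becomes \eqref{eq:lin}, because $\sum_z\pi_zS_z=0$. The two functions of $t$ agree for $|t|\le1/a$. By \eqref{eq:mgf} and Jensen's inequality, $\E\exp(c|t_{zz'}|/\delta)\le C$. So the replacement changes the distribution by at most $Ce^{-c/\delta}$ in $\ell_1$.

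Simulate every message in this way, using the quantizers that the protocol selects from the simulated history. This takes $K$ rounds. The simulated and true transcripts are within $Cne^{-c/\delta}$ in total variation.

\emph{The prior.} Draw $\Theta$ as in Lemma~\ref{lem:sense}, with $\mu^2rd^2=c_1\min\{r\omega_K,\log^{-2}(en)\}$. By Markov's inequality, $\|\Theta\|_F\le\delta:=10\sqrt{c_1}/\log(en)$ with probability at least $0.99$. For small $c_1$ we have $Cne^{-c/\delta}\le0.01$. So with probability at least $1/24-0.02>1/50$, we have $\|\Theta\|_F\le\delta$ and the true protocol has squared error at least $c\mu^2rd^2$. Rescaling $Y$ gives (b).
\end{proof}

\subsection{Many rounds and ill-conditioned designs}

We now track the dependence on $K$ and $\kappa$. Put $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Since $\kappa\ge2$, we have $e^{-3/\sqrt\kappa}\le\theta\le e^{-2/\sqrt\kappa}$.

\begin{theorem}\label{thm:kappa}
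The following hold with constants depending only on $q$ and $M$.

(a) If $d\ge3(K+1)$ and $n\le cd^3/(b^2K^4\kappa^2)$, then
\[
\fR_K\ge\frac{c\,\sigma^2r}{K\kappa}\,\theta^{2K}.
\]

(b) For all $n$ and all $K\ge2$, a polynomial-time protocol shows that
\[
\fR_K\le C\sigma^2r\kappa^4\Big[e^{-K/\sqrt\kappa}+K\omega\Big(\frac pd\Big)^{1-3/K}\Big].
\]
\end{theorem}

\begin{remark}
Fix $r,b,\kappa$ and $\alpha\in(2,3)$, let $n=\lceil d^\alpha\rceil$, and fix $0<\delta\le\delta_0\kappa^{-3}$. For all large $d$, the smallest $K$ with $\fR_K\le\delta\sigma^2r$ lies between $c\sqrt\kappa\log(1/\delta)$ and $C\sqrt\kappa\log(1/\delta)$. Here $\delta_0,c,C$ depend only on $q,M,\alpha$. Indeed, the bound in (a) is at least $c\sigma^2r\kappa^{-3/2}e^{-7K/\sqrt\kappa}$, and the second term in (b) tends to zero once $K>3/(\alpha-2)$. If the covariance is known, any $K>1/(\alpha-2)$ makes the risk tend to zero, by Lemma~\ref{lem:gamma}.
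\end{remark}

\begin{remark}
For $r=1$, the construction in Lemma~\ref{lem:chain} uses a single response. Theorem~\ref{thm:lower}(a) and Theorem~\ref{thm:kappa}(a) therefore also apply to ordinary least squares with $d$ covariates.
\end{remark}

\begin{proof}
(a) Apply Lemma~\ref{lem:chain} with $\eta=(\kappa-1)/(2(\kappa+1))$. For this value, $2\eta/(1+\sqrt{1-4\eta^2})=\theta$.

(b) Put $\phi=K\omega(p/d)^{1-3/K}$. The output $0$ suffices unless $\kappa^{3/2}\phi\le c$, which we assume. In particular, $n\ge Kd/c$. With half of the observations and $\lfloor K/2\rfloor\ge K/3$ rounds, Lemma~\ref{lem:gamma} gives $\widehat\Gamma$ with $\E\|\widehat\Gamma-\Gamma\|_F^2\le Cr\phi$. Let $W_\star=\Sigma^{-1}\widehat\Gamma$. Then
\begin{equation}\label{eq:Wstar}
\E\|W_\star-\Theta_\star\|_F^2\le C\kappa^2r\phi,\qquad \E\|W_\star\|_F^2\le C\kappa r .
\end{equation}

In the remaining rounds, run the heavy-ball iteration of Polyak (1964)~\cite{Pol} from $W_{-1}=W_0=0$:
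\[
W_{j+1}=W_j-(1+\theta)^2(R_jW_j-\widehat\Gamma)+\theta^2(W_j-W_{j-1}).
\]
Here $R_j$ averages order $n/K$ fresh probes of $\Sigma$ on $\ran(W_j)$. The row space of $W_j$ lies in that of $\widehat\Gamma$, so its rank is at most $4p+4$. Condition on $\widehat\Gamma$. The errors $N_j=(R_j-\Sigma)W_j$ are martingale differences with $\E\|N_j\|_F^2\le C\phi\,\E\|W_j\|_F^2$.

The symmetric matrix $B=((1+\theta^2)I-(1+\theta)^2\Sigma)/(2\theta)$ has norm at most $1$. Let $P_j=\theta^j\mathsf U_j(B)$, where $\mathsf U_j$ is the Chebyshev polynomial of the second kind and $P_{-1}=0$. Then $\|P_j\|_\op\le(j+1)\theta^j$, and solving the recursion gives
\[
W_j-W_\star=-(P_j-\theta^2P_{j-1})W_\star-(1+\theta)^2\sum_{i<j}P_{j-1-i}N_i .
\]
Since $\sum_j(j+1)^2\theta^{2j}\le C\kappa^{3/2}$, it follows that
\[
\E\|W_j-W_\star\|_F^2\le C\kappa e^{-2j/\sqrt\kappa}\|W_\star\|_F^2+C\kappa^{3/2}\phi\max_{i<j}\E\|W_i\|_F^2 .
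\]
As $\kappa^{3/2}\phi$ is small, induction gives $\E\|W_i\|_F^2\le C\kappa\|W_\star\|_F^2$ for all $i$. Substitute this bound, take $j=\lceil K/2\rceil$, and use \eqref{eq:Wstar}.
\end{proof}

The following known facts were used above. The constants are absolute.

\begin{lemma}\label{lem:cited}
(a) (Halko et al.\ (2011)~\cite[Section 10]{HMT}.) If $G$ is an $s\times m$ standard Gaussian matrix, then $\E\|G\|_\op^2\le C(s+m)$. If $m\ge2s+4$, then $\E\|G^+\|_F^2=s/(m-s-1)$ and $\E\|G^+\|_\op^2\le C/m$. The last bound follows by integrating the tail bound given there.

(b) (Bakry and \'Emery (1985)~\cite{BE}; Otto and Villani (2000)~\cite{OV}; see Meckes (2019)~\cite[Chapter 5]{Mec}.) Let $m\ge3$, and let $h$ be Haar measure on a finite product of copies of $SO(m)$, with the Frobenius metric. If $\pi$ has a smooth positive density $f$ with respect to $h$, then
\[
\KL(\pi\|h)\le\frac Cm\int|\nabla\log f|^2\,d\pi,\qquad W_2^2(\pi,h)\le\frac Cm\KL(\pi\|h).
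\]
\end{lemma}

\section{Discussions}\label{sec:disc}

With a bit or more per entry, an unknown well-conditioned design covariance costs only a constant factor. With far fewer bits, our results show that it can determine the risk, and that it must be paid for either in samples or in rounds.

Several questions remain open. The hard law in Lemma~\ref{lem:chain} is a mixture of two Gaussians, whose regression function is not linear. We do not know whether the same bound holds for jointly Gaussian data, or more generally when $\E[\epsilon|X]=0$, because the likelihood then no longer separates into odd and even parts. We have not proved \eqref{eq:rate} inside the window of Remark~\ref{rem:match}, and we have not optimized the powers of $K$ and $\kappa$ in Theorem~\ref{thm:kappa}. Our quantizer needs $q>4$, whereas~\cite{LW} allows $q=4$ without a fixed bit budget. Unequal dimensions and the matrix-response model of~\cite{LW} are not treated here.

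\end{document}
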